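# A nested Levenberg–Marquardt method and the complexity of nearly singular systems under a two-sided nonlinearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-step Levenberg–Marquardt (LM) methods converge with high order under a local error bound, but the guaranteed region shrinks with the error bound constant $c$. We study a two-sided nonlinearity condition with a constant $\omega$. For a Lipschitz Jacobian it is locally equivalent to the error bound, yet $\omega$ can stay bounded as $c\to0$. Let $L$ be a Lipschitz constant of the system and its Jacobian, and let $\kappa=L/c$. Given $\omega\ge1$ and a starting point within $1/(144\omega)$ of a solution, a nested LM method reaches the region of biquadratic convergence in at most
$$(\log_2\kappa)^{(1/2+o(1))\log_2\log_2\kappa}$$
evaluations, provided that the assumptions hold on a ball five times as large. When the dimension is unrestricted, no deterministic or randomized algorithm improves the constant $1/2$ in the worst case. On the same class, LM methods with $m$ steps per Jacobian, bounded step lengths and bounded residual growth can require a multiple of $\kappa^{1/(m+1)}$ iterations. All results assume exact arithmetic.

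*Keywords:* Nonlinear equations, Levenberg–Marquardt method, Local error bound condition, Nearly singular Jacobian, Evaluation complexity.

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable with Jacobian $J$, and let $X^*$ be the solution set of
$$F(x)=0. \tag{1}$$
To cope with singular or nearly singular Jacobians, the LM method regularizes the Gauss–Newton equations. Its $m$-step version starts from $y_0=x$ and computes
$$(J(x)^TJ(x)+\lambda I)d_j=-J(x)^TF(y_{j-1}),\qquad y_j=y_{j-1}+d_j,\qquad j=1,\dots,m. \tag{2}$$
The usual hypotheses are that $F$ and $J$ are $L$-Lipschitz and that the local error bound
$$\|F(x)\|\ge c\,\mathrm{dist}(x,X^*) \tag{3}$$
holds. Yamashita and Fukushima [14] obtained order two for $m=1$, Fan [7] order three for $m=2$, and Yang [15] order four for $m=3$. Zhou [17] globalized the two-step method by a nonmonotone line search. Amini and Rostami [1] did so for three steps, with a parameter $\lambda$ designed to avoid very short steps.

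These orders are established in neighborhoods that collapse as $\kappa=L/c\to\infty$. For a nearly singular system, the main cost can therefore be that of reaching such a neighborhood. If the singular values of $J$ are at least $c$, Nesterov's method [12] needs $O(L\|F(x_0)\|/c^2)$ iterations for this phase. Yudin and Gasnikov [16] proved that Gauss–Newton-type methods cannot do better without more structure. For narrow curved valleys, Transtrum and Sethna [13] and Brooks [4] added higher-order corrections to the LM step. Brooks argued heuristically that corrections of order $m$ lead to about $\kappa^{1/(m+1)}$ iterations. All these counts grow like powers of $\kappa$.

We determine the dependence on $\kappa$ under the following condition.

**Definition 1.1.** $F$ satisfies *condition $(C_\omega)$* on a set $\Omega$ if, whenever $x,y\in\Omega$ and $h=y-x$ has $\omega\|h\|\le1$, there are vectors $q,r$ with
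$$F(y)=F(x)+J(x)(h+q)+r,\qquad \|q\|\le\omega\|h\|^2,\qquad \|r\|\le\omega\|h\|\big(\|F(x)\|+\|F(y)\|\big). \tag{4}$$

The case $r=0$ is an affine covariant, or range invariance, condition [6, 10]. The case $q=0$ contains Hanke's tangential cone condition [9]. The literature usually treats these as alternatives [10], whereas (4) allows both terms together.

For a Lipschitz Jacobian, (4) holds near a solution exactly when (3) does, and one can take $\omega=4\kappa$ (Lemma 4.1). However, $\omega$ may be far smaller. For
$$F(x)=A(x)\,\Sigma\,\phi(x), \tag{5}$$
with a well-conditioned matrix function $A$ and a well-conditioned change of variables $\phi$, it does not depend on the matrix $\Sigma$ at all (Lemma 3.1). Examples are arbitrarily weighted systems, gradients of quadratic forms in curvilinear coordinates, and nondegenerate small perturbations of smooth systems satisfying (3).

An *evaluation* returns $F$ and $J$ at one point. Suppose that $\omega\ge1$ is known and $\mathrm{dist}(x_0,X^*)\le1/(144\omega)$, and put $\ell=\log_2\log_2\kappa$. Our main results are as follows.

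1. Under Assumption 4.1, a nested LM method reaches residual $\varepsilon$ in $2^{\ell^2/2+O(\ell)}+O(\log\log(L/\varepsilon))$ evaluations (Theorem 4.3).
2. In a dimension that grows with $\kappa$, every algorithm needs $2^{\ell^2/2-O(\ell\log\ell)}$ evaluations in the worst case to reach residual $L\kappa^{-2}$, even for systems of the form (5) (Theorem 5.3).
3. The scheme (2), with bounded step lengths and bounded residual growth, can need a multiple of $\kappa^{1/(m+1)}$ iterations for any choice of LM parameters (Theorem 5.4). For the algorithm of [1] this is $\kappa^{1/4}$.

Thus the complexity is smaller than every positive power of $\kappa$ and larger than every power of $\log\kappa$.

Section 2 states the algorithm. Section 3 gives a convergence estimate that does not involve $c$. Section 4 treats the error bound and biquadratic convergence, and Section 5 proves the lower bounds.

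## 2. The nested Levenberg–Marquardt algorithm

Norms are Euclidean or the induced operator norms, and $B(z,t)$ is a closed ball. Put
$$M_x(w)=\|F(x)+J(x)(w-x)\|,\qquad \Phi(z,t)=\min_{y\in B(z,t)}\|F(y)\|.$$
Given $\Delta>0$, define
$$u_j=4^{-2^j},\qquad t_j=4\Delta u_j,\qquad j=0,1,\dots$$
Then $t_0=\Delta$, $u_{j+1}=u_j^2$ and $t_{j+1}=u_jt_j\le t_j/4$.

When a trial point is poor, the algorithm does not shorten the step. It repairs the point by calling itself with a much smaller radius.

**Algorithm 2.1.** The cycle $C_j(z)$ of depth $p$.

**Input:** $\Delta>0$, integers $p\ge1$ and $0\le j\le p$, and $z\in\mathbf R^n$.

**Step 0** If $j=p$, return $z$. Otherwise set $x:=z$ and $i:=0$.

**Step 1** Let $w$ be any minimizer of $M_x$ on $B(z,2t_j)$, and set
$$\tau=\frac{6M_x(w)+u_j\|F(x)\|}{6-u_j}.$$

**Step 2** If $\|F(w)\|\le\tau$, set $x:=w$. Otherwise set $x:=C_{j+1}(w)$.

**Step 3** Set $i:=i+1$. If $i=2^{p-j}$, return $x$. Otherwise go to Step 1.

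**Algorithm 2.2.** Nested cycles followed by three-step iterations.

**Input:** $x_0\in\mathbf R^n$, $\Delta>0$, $\varepsilon\ge0$.

**Step 0** Set $p:=0$.

**Step 1** Set $p:=p+1$ and $i:=1$. Compute $x:=C_0(x_0)$ with depth $p$.

**Step 2** If $\|F(x)\|\le\varepsilon$, stop. Otherwise compute $d=d_1+d_2+d_3$ from (2) with $\lambda=\|F(x)\|^2$.

**Step 3** If $\|F(x+d)\|\le\frac12\|F(x)\|$ and $\|d\|\le2^{-i}\Delta$, set $x:=x+d$ and $i:=i+1$, and go to Step 2. Otherwise go to Step 1.

**Remark 2.1.**

i) The point $w$ satisfies
$$(J(x)^TJ(x)+\lambda I)(w-x)=-J(x)^TF(x)-\lambda(x-z)$$
for a multiplier $\lambda\ge0$. This is Bakushinskii's anchored step [2], in the constrained form studied in [11].

ii) Leaving a valley and then descending back into it is the idea of the ravine method [8], and the recursion resembles a multigrid cycle. The residual test in Algorithm 2.2 is the one used in [1].

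iii) Neither algorithm needs $c$ or $L$. Each pass of the cycle uses the Jacobian at its current point.

## 3. Convergence independent of the error bound constant

**Assumption 3.1.** On a set $\Omega$, condition $(C_\omega)$ holds and $\|J(x)\|\le L$. Moreover, $144\,\omega\Delta\le1$.

Condition $(C_\omega)$ remains true when $\omega$ is increased, so in the convergence proofs we take $144\,\omega\Delta=1$. We first verify the condition for systems of the form (5).

**Lemma 3.1.** *Let $F=A\Sigma\phi$ on a convex set $\Omega$, where $\Sigma$ is any constant matrix and $A,\phi$ are continuously differentiable. Suppose that $\|A'\|\le\alpha$, that $\phi'$ is $\alpha$-Lipschitz, and that $\|A^{-1}\|\le K$ and $\|(\phi')^{-1}\|\le K$ on $\Omega$. Then $(C_\omega)$ holds with $\omega=2\alpha K$.*

*Proof.* Let $q=\phi'(x)^{-1}(\phi(y)-\phi(x)-\phi'(x)h)$. Then $\|q\|\le\frac12\alpha K\|h\|^2\le\|h\|$, and
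$$F(x)+J(x)(h+q)=A(x)\Sigma\phi(y)+A'(x)[h+q]\,\Sigma\phi(x).$$
Hence
$$r=(A(y)-A(x))\Sigma\phi(y)-A'(x)[h+q]\,\Sigma\phi(x).$$
Since $\|\Sigma\phi\|\le K\|F\|$, we get $\|r\|\le\alpha K\|h\|(\|F(y)\|+2\|F(x)\|)$. □

The next lemma shows that the sublevel sets of the residual and of its model are close to each other. Their values at a given point may still be very different.

**Lemma 3.2.** *Let $(C_\omega)$ hold on $\Omega$, let $x\in\Omega$, and let $0<\omega s<1$.*

*(a) For each $y\in\Omega\cap B(x,s)$ there is $w\in B(y,\omega s^2)$ with*
$$M_x(w)\le(1+\omega s)\|F(y)\|+\omega s\|F(x)\|.$$

*(b) If $B(w,\omega s^2)\subset\Omega\cap B(x,s)$, then*
$$(1-\omega s)\,\Phi(w,\omega s^2)\le M_x(w)+\omega s\|F(x)\|.$$

*Proof.* For (a), take $w=y+q$ in (4).

For (b) and $y\in B(w,\omega s^2)$, let $T(y)$ be the set of points $w-q$ such that $\|q\|\le\omega s^2$ and
$$\|F(y)-F(x)-J(x)(y-x+q)\|\le\omega s\big(\|F(x)\|+\|F(y)\|\big).$$
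Each $T(y)$ is a convex subset of the compact ball $B(w,\omega s^2)$, and it is nonempty by (4). The graph of $T$ is closed. By Kakutani's fixed point theorem, $y\in T(y)$ for some $y$. For this point $y+q=w$, so
$$\|F(y)\|\le M_x(w)+\omega s(\|F(x)\|+\|F(y)\|).\qquad\square$$

**Lemma 3.3.** *Let Assumption 3.1 hold, and define*
$$E_p=Lt_p,\qquad E_j=\tfrac14u_pLt_j+\frac{E_{j+1}}{1-u_j/2}\quad(0\le j<p).$$
*If $B(z,3t_j)\subset\Omega$, then all points generated by $C_j(z)$ lie in this ball, and*
$$\|F(C_j(z))\|\le(1+2u_j)\Phi(z,t_j)+E_j. \tag{6}$$

*Proof.* We use downward induction on $j$. The bound on $J$ gives
$$\|F(z)\|\le\Phi(z,t_j)+Lt_j, \tag{7}$$
which settles the case $j=p$.

Let $j<p$. Write $t=t_j$, $u=u_j$ and $\Phi=\Phi(z,t)$, and put $s=6t$. Then $\omega s=u/6$ and $\omega s^2=t_{j+1}\le t/4$. Consider one pass that starts at $x\in B(z,3t)$ and ends at $x^+$.

A minimizer of $\|F\|$ on $B(z,t)$ is within $4t$ of $x$. Applied to this minimizer, Lemma 3.2(a) gives a point of $B(z,2t)$. The minimality of $w$ therefore yields
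$$M_x(w)\le(1+u/6)\Phi+(u/6)\|F(x)\|,\qquad \tau\le\frac{(6+u)\Phi+2u\|F(x)\|}{6-u}. \tag{8}$$
Next, $B(w,3t_{j+1})\subset B(z,3t)\subset B(x,s)$, so Lemma 3.2(b) gives $\Phi(w,t_{j+1})\le\tau$. By the induction hypothesis, both branches of Step 2 remain in $B(z,3t)$ and satisfy
$$\|F(x^+)\|\le(1+2u^2)\tau+E_{j+1}. \tag{9}$$

Suppose that $\|F(x)\|\le(1+2u)\Phi+e$ with $e\ge0$. For $0<u\le1/4$ we have
$$(1+2u^2)(6+3u+4u^2)\le(1+2u)(6-u),\qquad 4(1+2u^2)\le6-u.$$
The first inequality reduces to $18u+6u^2+8u^3\le8$. Combining these with (8) and (9),
$$\|F(x^+)\|\le(1+2u)\Phi+\frac u2\,e+E_{j+1}.$$
By (7), we may start with $e=Lt$. After $2^{p-j}\ge2$ passes, the excess over $(1+2u)\Phi$ is at most
$$(u/2)^{2^{p-j}}Lt+\frac{E_{j+1}}{1-u/2}.$$
This is at most $E_j$, because $u_j^{2^{p-j}}=u_p$. □

The following theorem says that one cycle approximates the global minimum of $\|F\|$ over a ball. The system need not have a solution.

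**Theorem 3.4.** *Let Assumption 3.1 hold with $B(z,3\Delta)\subset\Omega$. The cycle $C_0(z)$ of depth $p$ uses at most*
$$T_p=2^{1+p(p+1)/2}$$
*evaluations and returns $x\in B(z,3\Delta)$ with*
$$\|F(x)\|\le\tfrac32\,\Phi(z,\Delta)+6L\Delta\,4^{-2^p}. \tag{10}$$

*Proof.* Since $\sum_ju_j\le1/3$, we have $\prod_j(1-u_j/2)^{-1}\le6/5$ and $\sum_jt_j\le4\Delta/3$. Hence
$$E_0\le\tfrac65\big(\tfrac13+4\big)L\Delta u_p\le6L\Delta u_p,$$
and (10) follows from (6).

Evaluations are needed only at $z$ and at the trial points $w$. Level $j$ produces at most $\prod_{i=0}^j2^{p-i}$ trial points in total. These bounds are distinct powers of two, and the largest is $2^{p(p+1)/2}$. Their sum is therefore less than $T_p$. □

**Corollary 3.5.** *Let Assumption 3.1 hold, where $\Omega$ contains all points within $3\Delta$ of the level set $\{x:\|F(x)\|\le\|F(x_0)\|\}$. Let $48L\Delta4^{-2^p}\le\varepsilon<\|F(x_0)\|$, and set $x_{k+1}=C_0(x_k)$. Then for some $k\le\lceil\log_2(\|F(x_0)\|/\varepsilon)\rceil$, either $\|F(x_k)\|\le\varepsilon$, or $\|F(y)\|>\frac14\|F(x_k)\|$ for all $y\in B(x_k,\Delta)$.*

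*Proof.* Take the first $k$ for which $\|F(x_k)\|\le\varepsilon$ or $\|F(x_{k+1})\|>\frac12\|F(x_k)\|$. It satisfies the stated bound. If $\|F(x_k)\|>\varepsilon$, then (10) gives
$$\tfrac12\|F(x_k)\|<\tfrac32\Phi(x_k,\Delta)+\tfrac18\|F(x_k)\|.\qquad\square$$

**Remark 3.1.** Spurious minima can occur at a distance of order $1/\omega$ from a solution. For example, $F(x)=(2+\sin x)x$ satisfies $(C_2)$ on $\mathbf R$ by Lemma 3.1, and $|F|$ has a positive local minimum in $(\pi,2\pi)$.

## 4. Biquadratic convergence

Write $D(x)=\mathrm{dist}(x,X^*)$. We first compare $(C_\omega)$ with the local error bound. The argument is related to the description of $X^*$ by Behling and Iusem [3].

**Lemma 4.1.** *Let $x^*\in X^*$.*

*(a) If $J$ is $L$-Lipschitz and (3) holds on $B(x^*,3b)$, then $(C_\omega)$ holds on $B(x^*,b)$ with $\omega=4L/c$.*

*(b) If $(C_\omega)$ holds near $x^*$, then (3) holds near $x^*$ for some $c>0$.*

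*Proof.* (a) Let $x,y\in B(x^*,b)$ with $\omega\|h\|\le1$. Their nearest solutions $\bar x,\bar y$ lie in $B(x^*,2b)$. We claim that
$$\|J(\bar x)v\|\ge c\|v\|\qquad\text{for }v\perp\ker J(\bar x). \tag{11}$$
Let $z_t$ be a solution nearest to $\bar x+tv$. The vectors $(z_t-\bar x)/t$ are bounded, and any limit point $v'$ as $t\downarrow0$ lies in $\ker J(\bar x)$. By (3), $\|J(\bar x)v\|\ge c\|v-v'\|\ge c\|v\|$, as claimed.

Put $e=D(x)+D(y)\le(\|F(x)\|+\|F(y)\|)/c$, and
$$R(x,y)=F(y)-F(x)-J(x)h=\int_0^1\big(J(x+th)-J(x)\big)h\,dt.$$
If $e\ge\|h\|$, take $q=0$ and $r=R(x,y)$. Then $\|r\|\le Le\|h\|$.

If $e<\|h\|$, then $\|\bar y-\bar x\|\le2\|h\|$. The vector $R(\bar x,\bar y)=-J(\bar x)(\bar y-\bar x)$ lies in the range of $J(\bar x)$ and has norm at most $2L\|h\|^2$. By (11), it equals $J(\bar x)q$ for some $q$ with
$$\|q\|\le(2L/c)\|h\|^2\le\|h\|.$$
The integral formula gives $\|R(x,y)-R(\bar x,\bar y)\|\le3Le\|h\|$, and $\|(J(\bar x)-J(x))q\|\le Le\|h\|$. Thus $r=R(x,y)-J(x)q$ satisfies $\|r\|\le4Le\|h\|$. In both cases (4) holds.

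(b) Let $P$ be the orthogonal projector onto the range of $J(x^*)$, and let $Z=\{y:PF(y)=0\}$. As a map into that range, $PF$ is a submersion at $x^*$. The implicit function theorem gives $\mathrm{dist}(x,Z)\le C\|PF(x)\|$ near $x^*$.

For $y\in Z$ near $x^*$, apply (4) with $x=x^*$. It gives $F(y)=(I-P)r$, so $\|F(y)\|\le\omega\|y-x^*\|\|F(y)\|$. Hence $F(y)=0$, and $Z$ coincides with $X^*$ near $x^*$. □

**Remark 4.1.** Let $F$ and $G$ be smooth, and let (3) hold near $x^*$. The proof of (b) gives local coordinates $(a,b)$, with $a$ representing $PF$, in which $F$ vanishes on $\{a=0\}$. Thus $F=A_0(x)\binom a0$ with $A_0$ smooth and invertible. Write $G=A_0\binom{g_1}{g_2}$ and $g_2(a,b)=g_2(0,b)+H(x)a$. Then
$$F+\eta G=A_0\begin{pmatrix}I&0\\ \eta H&I\end{pmatrix}\begin{pmatrix}I&0\\0&\eta I\end{pmatrix}\begin{pmatrix}a+\eta g_1\\ g_2(0,b)-\eta Hg_1\end{pmatrix}.$$
If $\partial_bg_2$ is invertible at $x^*$, Lemma 3.1 gives a constant $\omega$ and a neighborhood that are both independent of small $\eta$.

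**Assumption 4.1.**

(a) Assumption 3.1 holds with $\Omega=B(x_0,5\Delta)$, and $D(x_0)\le\Delta\le1$.

(b) On $\Omega$, the Jacobian is $L$-Lipschitz and (3) holds, with $\kappa=L/c\ge4$.

We call $x$ *good* if $x\in B(x_0,4\Delta)$ and $D(x)\le\Delta/(100\kappa^5)$. The next lemma is a version of Yang's local estimate [15] with explicit constants.

**Lemma 4.2.** *Let Assumption 4.1 hold, let $x\notin X^*$ be good, and put $g=10\kappa^4D(x)\le1/(10\kappa)$. Then the direction $d$ in Algorithm 2.2 satisfies*
$$\|d\|\le3\kappa D(x),\qquad D(x+d)\le g^3D(x),\qquad \|F(x+d)\|\le\tfrac12\|F(x)\|.$$

*Proof.* Put $e=D(x)$, so that $ce\le\|F(x)\|\le Le$. All points used below lie in $B(x,4\kappa e)\subset\Omega$.

Suppose that $y=y_{j-1}$ satisfies $\|y-x\|\le2\kappa e$ and $D(y)\le e$. The vector $d_j$ minimizes $\|F(y)+J(x)v\|^2+\|F(x)\|^2\|v\|^2$ over $v$. Comparison with the step from $y$ to a nearest solution gives
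$$\max\big\{\|F(y)+J(x)d_j\|,\ \|F(x)\|\|d_j\|\big\}\le\big(L\|y-x\|+\tfrac12LD(y)+\|F(x)\|\big)D(y)\le3\kappa Le\,D(y).$$
In particular, $\|d_j\|\le3\kappa^2D(y)$. For $j=1$, the first inequality also gives $\|d_1\|\le(\kappa/2+1)e\le\kappa e$.

Whenever $\|d_j\|\le\kappa e$, we obtain
$$\|F(y_j)\|\le3\kappa Le\,D(y)+3\kappa Le\|d_j\|\le10\kappa^3Le\,D(y),$$
and hence $D(y_j)\le gD(y_{j-1})$. The next step then has length at most $3\kappa^2ge\le\kappa e$. So the argument applies successively to $j=1,2,3$, which proves the first two claims. Finally,
$$\|F(x+d)\|\le Lg^3e\le\kappa g^3\|F(x)\|\le\tfrac12\|F(x)\|.\qquad\square$$

**Theorem 4.3.** *Let Assumption 4.1 hold, and put $\ell=\log_2\log_2\kappa$. For $0<\varepsilon\le L/4$, Algorithm 2.2 stops after at most*
$$2^{\ell^2/2+O(\ell)}+3\log_4\log_2(L/\varepsilon)$$
*evaluations, with an absolute implied constant. For $\varepsilon=0$, it either stops at a solution or converges to one, and in the latter case eventually*
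$$D(x+d)\le(10\kappa^4)^3D(x)^4.$$

*Proof.* Call the work done with one value of $p$ a stage. Since $\Phi(x_0,\Delta)=0$, Theorem 3.4 shows that the cycle of each stage returns a point of $B(x_0,3\Delta)$ with
$$\|F(x)\|\le6L\Delta4^{-2^p}\le L\Delta. \tag{12}$$
The length test keeps all accepted points in $B(x_0,4\Delta)$. By the residual test and (3), the current point is good after $\lceil\log_2(100\kappa^6)\rceil$ acceptances.

Suppose that a step $d$ from a good point $x$ is accepted. Then $x+d$ is good, and $\|d\|\ge D(x)-D(x+d)\ge D(x)/2$. By Lemma 4.2, the next step halves the residual and has length at most
$$3\kappa g^3D(x)\le D(x)/4\le\|d\|/2.$$
It is therefore accepted, and so are all later steps. Along these steps $g$ is replaced by at most $g^4$. After $i$ of them the residual is at most $L2^{-4^i}$, and their lengths are summable.

Let $p^*=\lceil\ell\rceil+3$, so that $4^{2^{p^*}}\ge600\kappa^6$. If stage $p^*$ is reached, its cycle returns a good point by (12). The first step has length at most $3\kappa D(x)\le\Delta/2$ and is accepted. Hence no later stage occurs.

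A three-step iteration uses three new evaluations. The work before the final sequence of steps from good points is thus at most
$$\sum_{p\le p^*}T_p+O(p^*\log\kappa)=2^{\ell^2/2+O(\ell)}.$$
The final sequence needs at most $\lceil\log_4\log_2(L/\varepsilon)\rceil$ iterations. □

## 5. Lower bounds

In this section $x_0=0$, $\omega=1$ and $\Delta=1/144$. Fix a smooth function $\chi:\mathbf R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. The letter $C$ denotes absolute constants.

### 5.1. Arbitrary algorithms

We use the familiar device of hidden directions that can be discovered only one at a time; see [5]. Under $(C_1)$, one direction can hide another in two ways. The term $q$ allows it to hide a much shorter displacement. The term $r$ allows it to hide an equation with a much smaller residual. We combine the two along a tree modeled on the recursion of Algorithm 2.1.

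**The tree.** Let $p$ be large. The nodes are the sequences
$$v=(i_1,\dots,i_j),\qquad 1\le j\le p,\quad 1\le i_l\le2^{p-l}.$$
The depth of $v$ is $|v|=j$. For $j\ge2$, its parent $\pi(v)$ is obtained by deleting the last entry. Nodes of depth one count as siblings. The number $N$ of nodes satisfies
$$2^{p(p-1)/2}\le N\le2^{p^2}.$$
List the nodes in depth-first order, with parents before children and siblings in decreasing order of their last entries. We identify the nodes with their positions $1,\dots,N$.

If $v$ has an immediately preceding sibling $w$, then $v-1$ is the last node in the subtree of $w$. Let $P(v)$ be the path from $w$ down to $v-1$, including both ends. If $v$ has no preceding sibling, let $P(v)=\emptyset$.

**The scales.** Put $\beta=N^{-5}$, $b=(p+2)2^p$, and
$$\delta_v=\beta^{2^{|v|}-1},\qquad W(v)=\sum_{l\le|v|}2^li_l,\qquad \rho_v=\beta^{\,b-W(v)}.$$
Let $\delta_*=\beta^{2^p-1}$ be the smallest $\delta_v$. We have $W(v)\le p2^p$, and $W(u)\ge W(v)+2^{|u|}$ for $u\in P(v)$. Consequently,
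$$\delta_v=\beta\delta_{\pi(v)}^2\quad(|v|\ge2),\qquad \rho_v\le\beta\delta_u\rho_u\quad(u\in P(v)),\qquad \beta^b\le\rho_v\le\beta^2\delta_*^2. \tag{13}$$

**The systems.** Split $x\in\mathbf R^{N^4}$ into $N$ blocks $x_v\in\mathbf R^{N^3}$, and put $\xi_v=x_v/\delta_v$. For each $v$, choose one of the coordinate unit vectors of $\mathbf R^{N^3}$ and call it $e_v$. Set $\theta_v=1$ if $|v|=1$, and otherwise
$$\theta_v=\chi\Big(v+4N\big(\|\xi_{\pi(v)}-e_{\pi(v)}\|-\tfrac12\big)\Big).$$
Define
$$\psi_v=\xi_v-\theta_ve_v,\qquad \gamma(\psi)=\chi(8\|\psi\|-1),\qquad G_v=\prod_{u\in P(v)}\gamma(\psi_u).$$
The blocks of $F$ are
$$F_v(x)=\rho_v\big(\xi_v-\theta_vG_ve_v\big). \tag{14}$$
Each cutoff is constant near the points where the norm in its argument vanishes, so $F$ is smooth. The block $F_v$ depends only on the choices $e_1,\dots,e_v$.

**Lemma 5.1.** *For large $p$, each system (14) has the form (5) and satisfies Assumption 4.1 with $L=1$ and $c=\beta^b/2$. Its only solution is $x^*=(\delta_ve_v)_v$.*

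*Proof.* Let $\phi_v=\delta_v\psi_v$, and let $\Sigma$ be block diagonal with blocks $(\rho_v/\delta_v)I$. With respect to $\xi$, the first and second derivatives of $\theta_v$ are bounded by $CN$ and $CN^2$. Using the first relation of (13) and summing over the blocks,
$$\|\phi'-I\|+\|\phi''\|\le CN^3\beta.$$

Define $g(\psi)=(1-\gamma(\psi))\psi/\|\psi\|^2$, with $g(0)=0$. It vanishes for $\|\psi\|\le1/8$, so $g$ and $g'$ are bounded by absolute constants. Also, $1-\gamma(\psi)=g(\psi)^T\psi$. We have
$$F_v=\rho_v\psi_v+\rho_v\theta_v(1-G_v)e_v.$$
Telescoping $1-G_v$ from the top of $P(v)$ downwards gives $F=(I+H)\Sigma\phi$. The nonzero blocks of $H$ are
$$H_{vu}=\frac{\rho_v}{\rho_u}\,\theta_v\Big(\prod_{u'\in P(v),\ |u'|<|u|}\gamma(\psi_{u'})\Big)\,e_v\,g(\psi_u)^T,\qquad u\in P(v).$$
This expression has at most $p+1\le N$ variable factors. Each is bounded by $C$ and depends only on blocks of depth at most $|u|$. Its derivative with respect to $x$ is therefore at most $CN/\delta_u$. The second relation of (13) gives $\|H_{vu}\|+\|H_{vu}'\|\le CN^2\beta$, and so
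$$\|H\|+\|H'\|\le CN^4\beta=C/N.$$

For large $p$, the four quantities $\|\phi'-I\|$, $\|\phi''\|$, $\|H\|$ and $\|H'\|$ are at most $1/4$. Lemma 3.1, with $\alpha=1/4$ and $K=2$, gives $(C_1)$ on the whole space.

At $x^*$ every $\theta_v$ equals one, so $\phi(x^*)=0$. Also, $\|x^*\|\le\sqrt N\beta\le\Delta$. Since $\rho_v/\delta_v\ge\beta^b$,
$$\|F(x)\|\ge(3/4)^2\beta^b\|x-x^*\|\ge c\|x-x^*\|\qquad\text{for all }x. \tag{15}$$
Finally, the first two derivatives of $F_v$ are bounded by $CN^4\rho_v/\delta_*^2$. By (13), $\|J\|+\|J'\|\le CN^5\beta^2\le1$. □

We say that $x$ *hits* the node $v$ if $\|\xi_v-e_v\|\le1/2$.

**Lemma 5.2.** *If $v\ge2$ and $x$ does not hit $v-1$, then $F_v=\rho_v\xi_v$ in a neighborhood of $x$.*

*Proof.* Not hitting a node is an open condition. It therefore suffices to show that $\theta_vG_v\ne0$ implies that $x$ hits $v-1$.

If $v$ has no preceding sibling, then $v-1=\pi(v)$, and the claim follows from the definition of $\theta_v$.

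Otherwise, let $w$ be the immediately preceding sibling. Then $\theta_w=1$. This holds by definition at depth one. At greater depth, it follows from $\theta_v\ne0$, $\pi(w)=\pi(v)$ and $w\le v-1$.

Since $G_v\ne0$, we have $\|\psi_u\|<1/4$ for all $u\in P(v)$. If such a node has $\theta_u=1$, then $\|\xi_u-e_u\|<1/4$, and hence $\theta_{u'}=1$ for each child $u'$ of $u$. Descending $P(v)$ from $w$, we conclude that $\|\xi_{v-1}-e_{v-1}\|<1/4$. □

**Theorem 5.3.** *Let $\kappa$ be sufficiently large and $\ell=\log_2\log_2\kappa$. There are an integer*
$$N\ge2^{\ell^2/2-O(\ell\log\ell)}$$
*and a finite family of smooth systems of the form (5) in dimension $N^4$, all satisfying Assumption 4.1 with $L=1$ and $c=1/\kappa$, with the following property. For every randomized algorithm that makes fewer than $N$ evaluations, there is a member of the family on which its output satisfies $\|F(x)\|\le\kappa^{-2}$ with probability at most $1/N$. This remains true if each evaluation returns the derivatives of all orders.*

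*Proof.* Take $p=\lfloor\ell-3\log_2\ell-3\rfloor$. Then $N$ has the stated size, and
$$\log_2(2\beta^{-b})\le1+5(p+2)p^22^p\le8p^32^p\le\log_2\kappa.$$
Thus $\beta^b/2\ge1/\kappa$, and Lemma 5.1 gives the required assumptions. By (15), a point that does not hit the node $N$ satisfies
$$\|F(x)\|>\frac{\beta^b}2\cdot\frac{\delta_*}2\ge\kappa^{-2}. \tag{16}$$

Choose the vectors $e_v$ independently and uniformly, and fix the random seed of the algorithm. We may assume that it queries $x^{(1)},\dots,x^{(N-1)}$ and outputs $x^{(N)}$.

Let $F^{[k]}$ be obtained from $F$ by replacing $F_v$ with $\rho_v\xi_v$ for all $v>k$. It depends only on $e_1,\dots,e_k$. Consider an auxiliary run in which the $k$th query is answered using $F^{[k]}$. If the algorithm is undefined on such answers, extend it arbitrarily.

In this run, $x^{(k)}$ is independent of $e_v$ for $v\ge k$. The balls of radius $1/2$ about distinct coordinate vectors are disjoint. Hence $x^{(k)}$ hits a given $v\ge k$ with probability at most $N^{-3}$. By a union bound, with probability at least $1-1/N$ no $x^{(k)}$ hits any $v\ge k$.

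On this event, Lemma 5.2 shows that $F=F^{[k]}$ near $x^{(k)}$ for every $k$. By induction, the true run coincides with the auxiliary run. Its output does not hit $N$, so (16) applies. Averaging over the seed and then choosing a member of the family completes the proof. □

Theorems 4.3 and 5.3 match. For $L=\omega=1$ and unrestricted dimension, the optimal worst-case number of evaluations needed to reach residual $\kappa^{-2}$ is
$$2^{\ell^2/2+O(\ell\log\ell)}=(\log_2\kappa)^{(1/2+o(1))\log_2\log_2\kappa}.$$

### 5.2. A fixed number of steps per Jacobian

Fix $m\ge1$ and $\Gamma\ge1$. Call $\{x_k\}$ an *$(m,\Gamma)$-sequence* if
$$x_{k+1}=x_k+\sum_{j=1}^m\alpha_{jk}d_{jk},\qquad |\alpha_{jk}|\le\Gamma,\qquad \|F(x_k)\|\le\Gamma\|F(x_0)\|$$
for all $k$. Here $d_{1k},\dots,d_{mk}$ are computed by (2) at $x_k$, with an arbitrary parameter $\lambda_{jk}\ge0$ in each equation. This covers the methods of [1, 7, 15, 17]. For the algorithm of Amini and Rostami, $m=3$ and the residual bound is [1, Lemma 3.2].

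**Theorem 5.4.** *There is a constant $C_{m,\Gamma}>0$ with the following property. For arbitrarily large $\kappa$, some smooth system satisfying Assumption 4.1, in a dimension depending on $\kappa$, has*
$$\|F(x_k)\|\ge\tfrac12\|F(x_0)\|\qquad\text{for all }k\le C_{m,\Gamma}\,\kappa^{1/(m+1)}$$
*along every $(m,\Gamma)$-sequence starting at $0$.*

*Proof.* Let $Q$ be a large integer and $\delta=\Delta/(2Q)$. Let $\mu\le1/m$ be a small positive constant depending only on $m$. Define $\nu$ and $\eta$ by
$$(4+2m\Gamma)\nu=\delta(\mu\delta/2)^m,\qquad \eta=\nu/\Gamma.$$
The variables are $s$ and $z_{a,i}$, for $1\le a\le Q$ and $1\le i\le m$. With the convention $z_{a,0}=\delta$, the components of $F$ are
$$f=\eta(s-\Delta/2),\qquad f_{a,i}=z_{a,i}-\mu\delta^2\chi(a-s/\delta)\sin(z_{a,i-1}/\delta).$$

We first check Assumption 4.1. Write $F=\Sigma\phi$ with $\Sigma=\mathrm{diag}(\eta,1,\dots,1)$. The first and second partial derivatives of each nonlinear term are at most $C\mu$. Each $z_{a,i}$ enters at most one such term. For each $s$, the derivatives of $\chi(a-s/\delta)$ are nonzero for at most one $a$. Hence
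$$\|\phi'-I\|+\|\phi''\|\le C\sqrt m\,\mu\le1/4$$
for small $\mu$, and Lemma 3.1 gives $(C_1)$.

The solution has $s=Q\delta$ and $z_{a,i}=\bar z_i$, where $\bar z_0=\delta$ and $\bar z_i=\mu\delta^2\sin(\bar z_{i-1}/\delta)$. For $i\ge1$,
$$\delta(\mu\delta/2)^i\le\bar z_i\le\mu\delta^2,$$
so the solution has norm at most $\Delta$. Assumption 4.1 holds with $L=2$ and $c=\eta/2$. Thus $\kappa$ equals $Q^{m+1}$ times a constant depending only on $m$ and $\Gamma$. Since $\|F(0)\|=\eta\Delta/2$, all iterates have residual at most $\nu$.

Let $s_k$ be the $s$-coordinate of $x_k$, and suppose that $s_k\le(a-1)\delta$. We show that $s_{k+1}<a\delta$.

At $x_k$ we have $f_{a,i}=z_{a,i}$, so $|z_{a,i}|\le\nu$ for $1\le i\le m$. The rows and columns of $J(x_k)$ with indices $(a,i)$ are those of the identity. Therefore step $j$ of (2) replaces $z_{a,i}$ by a convex combination of its previous value and the nonlinear term of $f_{a,i}$ at $y_{j-1}$.

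For $j=1$ this term is zero. For $i\ge2$ its modulus is at most $|z_{a,i-1}|$. By induction on $j$, the bound $|z_{a,i}|\le\nu$ holds at $y_j$ whenever $1\le j\le i\le m$. In particular, the $(a,m)$-entry of every $d_{jk}$ has modulus at most $2\nu$. Hence
$$|z_{a,m}|\le(1+2m\Gamma)\nu\qquad\text{at }x_{k+1}. \tag{17}$$

If $s_{k+1}\ge a\delta$, the residual bound at $x_{k+1}$ gives
$$|z_{a,i}-\bar z_i|\le\nu+\mu\delta\,|z_{a,i-1}-\bar z_{i-1}|.$$
It follows that $z_{a,m}\ge\bar z_m-2\nu\ge(2+2m\Gamma)\nu$, contradicting (17).

Consequently $s_k\le k\delta$ for $k\le Q$. For $k\le Q/2$, we obtain $\|F(x_k)\|\ge\eta\Delta/4=\frac12\|F(0)\|$. □

## Conclusions

Condition $(C_\omega)$ separates the nonlinearity of a system from its error bound constant. From a ball of radius proportional to $1/\omega$, the nested LM method attains biquadratic convergence after a number of evaluations that is subpolynomial in $\kappa$. In unrestricted dimension, the leading term of the logarithm of this number is optimal among all algorithms. A fixed number of LM steps per Jacobian, with bounded step lengths and bounded residual growth, cannot achieve such a bound.

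The results concern worst-case evaluation counts in exact arithmetic and require an admissible radius $\Delta$. They do not cover solutions at which the local error bound fails. The constants have not been optimized, and the method has not been tested numerically.

## References

[1] K. Amini and F. Rostami, *Three-steps modified Levenberg–Marquardt method with a new line search for systems of nonlinear equations*, J. Comput. Appl. Math. **300** (2016), 30–42.

[2] A. B. Bakushinskii, *The problem of the convergence of the iteratively regularized Gauss–Newton method*, Comput. Math. Math. Phys. **32** (1992), 1353–1359.

[3] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Math. Program. **137** (2013), 155–165.

[4] S. Brooks, *Higher-order corrections to optimisers based on Newton's method*, arXiv:2307.03820.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

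[6] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. **16** (1979), 1–10.

[7] J. Fan, *The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence*, Math. Comp. **81** (2012), 447–466.

[8] I. M. Gelfand and M. L. Tsetlin, *The principle of nonlocal search in automatic optimization systems*, Dokl. Akad. Nauk SSSR **137** (1961), 295–298.

[9] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems **13** (1997), 79–95.

[10] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[11] B. Kaltenbacher and M. L. Previatti de Souza, *Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space*, arXiv:1707.07589.

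[12] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw. **22** (2007), 469–483.

[13] M. K. Transtrum and J. P. Sethna, *Improvements to the Levenberg–Marquardt algorithm for nonlinear least-squares minimization*, arXiv:1201.5885.

[14] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl. **15** (2001), 239–249.

[15] X. Yang, *A higher-order Levenberg–Marquardt method for nonlinear equations*, Appl. Math. Comput. **219** (2013), 10682–10694.

[16] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355.

[17] W. Zhou, *On the convergence of the modified Levenberg–Marquardt method with a nonmonotone second order Armijo type line search*, J. Comput. Appl. Math. **239** (2013), 152–161.
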